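\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{algorithm}{Algorithm}
\newtheorem*{problem}{Problem}
\newtheorem{remark}{Remark}[section]
\newtheorem*{examA}{Example~A}
\newtheorem*{examB}{Example~B}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\up}{\overline{\lambda}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Eu}{\mathcal{E}}
\DeclareMathOperator{\comp}{comp}

\begin{document}
\title[The cost of controlling equations with moving singularities]{The cost of controlling differential equations with moving singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Precup, Stan and Du use bisection to find a parameter for which the solution of a scalar differential equation, integrated up to a moving singular point, has a prescribed value. We determine, up to constant factors, how many evaluations of the right-hand side are needed to reach this value within $\eps$. We consider positive solutions, a known singular point, the homogeneous form of their growth condition, and classes of right-hand sides with $r$ bounded derivatives in logarithmic variables (the common bound being sufficiently large). The answer is $\delta^{-1/r}\log(1/\eps)$ for deterministic algorithms and $\delta^{-1/(r+1/2)}\log(1/\eps)$ for randomized ones. Here $\delta$ equals $\eps$, $\eps/\log(1/\eps)$ or $\eps^{\sigma}$ according as $\sigma<1$, $\sigma=1$ or $\sigma>1$, and the number $\sigma$ is given by an Euler spline. In particular, suitably implemented bisection has optimal order. If the transformed data are monotone in the parameter, the optimal cost drops by exactly the factor $\log(1/\eps)$. It is then attained by an algorithm that bisects the states instead of the parameter.
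\end{abstract}
\maketitle

\section{Introduction and preliminaries}

When a process is modeled by a differential equation with a parameter, one often wishes to tune the parameter so that the accumulated state takes a given value. Precup, Stan and Du \cite{psd} studied this question for
\begin{equation}\label{ivp}
\begin{cases}
u'(t)=f(t,u(t),\lambda),\quad t\in[0,\theta(\lambda)),\\
u(0)=u_0(\lambda),
\end{cases}
\end{equation}
where $f$ is singular at the moving point $\theta(\lambda)$. They assume continuity of the data, a Lipschitz condition away from the singular point, and
\begin{equation}\label{growth}
|f(t,x,\lambda)|\le \frac{|x|}{a(\theta(\lambda)-t)}+C_\lambda,\qquad a>1.
\end{equation}
With $u_\lambda$ the solution of \eqref{ivp}, they prove that
\[
\varphi(\lambda)=\int_0^{\theta(\lambda)}u_\lambda(t)\,dt
\]
is continuous. Hence bisection, started from a lower and an upper solution, converges to a root of $\varphi(\lambda)=p$.

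Two features of this method lead us to ask how far it can be improved.
\begin{description}
\item[(a)] Every step needs a value of $\varphi$. The equation must therefore be solved up to the singularity, where errors can be amplified without bound.
\item[(b)] The steps are carried out separately, although they all concern the same function $f$. A method that shares the work between different parameters might be cheaper.
\end{description}
We take $1$ and $2$ as the lower and the upper solution.

\begin{problem}[approximate control problem]
Given $\eps>0$ and $p$ with $\varphi(1)<p<\varphi(2)$, find an \emph{$\eps$-control}, that is, $\lambda\in[1,2]$ with $|\varphi(\lambda)-p|\le\eps$, using as few values of $f$ as possible.
\end{problem}

This question needs a quantitative form of the hypotheses. Fix a continuous $\theta:[1,2]\to(0,\infty)$. We consider positive states, such as densities, and write
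\begin{equation}\label{form}
f(t,x,\lambda)=\frac{x}{\theta(\lambda)-t}\;
h\Big(\log\frac{\theta(\lambda)}{\theta(\lambda)-t},\ \log(\theta(\lambda)|x|),\ \lambda\Big),
\qquad u_0(\lambda)=\frac{e^{z_0(\lambda)}}{\theta(\lambda)},
\end{equation}
with $f(t,0,\lambda)=0$. For $x>0$ this is only a change of variables, and \eqref{growth} with $C_\lambda=0$ means $|h|\le 1/a$. Fix $a>1$, an integer $r\ge1$, $M>0$ and $K\ge1$, and put
\[
\kappa=1/a,\qquad \rho=1-\kappa .
\]
We use the following assumptions on $h=h(s,z,\lambda):[0,\infty)\times\mathbb R\times[1,2]\to\mathbb R$ and $z_0$. Derivatives of order $r-1$ are Lipschitz, and those of order $r$ are taken almost everywhere.
\begin{itemize}
\item[\textbf{(H1)}] $|h|\le\kappa$ and $|\partial_z^rh|\le M$.
\item[\textbf{(H2)}] All partial derivatives of $h$ of orders $1,\dots,r$ are bounded by $K$. The function $z_0$ is $K$-Lipschitz and $|z_0|\le K$.
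\end{itemize}
These imply conditions (h1)--(h3) of \cite{psd} for $\lambda\in[1,2]$, since $|\partial_xf|\le(1+K)/(\theta(\lambda)-t)$. In Section 4 we also assume
\begin{itemize}
\item[\textbf{(H3)}] $h(s,z,\lambda)$ and $z_0(\lambda)$ are nondecreasing in $\lambda$.
\end{itemize}
Let $\F$ be the class of problems satisfying (H1), (H2) and $\varphi(1)<p<\varphi(2)$. Let $\F^\uparrow$ be the subclass satisfying (H3).

An algorithm knows $a,r,M,K,\theta,u_0,p$ and $\eps$. It evaluates $f$, or equivalently $h$, at adaptively chosen points. Its \emph{cost} is the largest number of evaluations it can make; other operations are free. We denote by $\comp(\eps,\F)$ the least cost of an algorithm that returns an $\eps$-control for every problem in $\F$, and similarly for $\F^\uparrow$. A randomized algorithm must succeed on every problem with probability at least $2/3$. We treat both settings together by putting
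\[
\nu=r\quad\text{(deterministic setting)},\qquad \nu=r+\tfrac12\quad\text{(randomized setting)}.
\]
The letters $c,C$ denote positive constants depending only on $a,r,M,K$, and $\asymp$ means equality up to such constants.

The cost turns out to be governed by an \emph{Euler spline}. This is the periodic function $\Eu$ of mean zero with $\Eu^{(r)}(z)=M\operatorname{sgn}\sin(\Omega z)$, where $\Omega>0$ is chosen so that $\max|\Eu|=\kappa$. Define
\begin{equation}\label{sigma}
\sigma=\operatorname*{ess\,sup}_{z\in\mathbb R}\frac{\Eu'(z)}{1-\Eu(z)},
\qquad
\omega(d)=\begin{cases}d,&\sigma<1,\\ d\log(e/d),&\sigma=1,\\ d^{1/\sigma},&\sigma>1,\end{cases}
\quad 0<d\le 1,
\end{equation}
and $\omega(0)=0$. Let $\delta_\eps=\omega^{-1}(\eps)$. In the three cases, $\delta_\eps$ has order $\eps$, $\eps/\log(1/\eps)$ and $\eps^\sigma$. Our main results, Theorems \ref{th:lower}, \ref{th:bis} and \ref{th:mon}, state that for $K\ge K_0(a,r,M)$ and small $\eps$,
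\begin{equation}\label{main}
\comp(\eps,\F)\asymp\delta_\eps^{-1/\nu}\log\frac1\eps,
\qquad
\comp(\eps,\F^\uparrow)\asymp\delta_\eps^{-1/\nu}.
\end{equation}
The root is not assumed to be unique or nondegenerate.

\begin{examA}
The model $f=x/(a(\lambda-t))$, $u_0=\lambda^{-1/a}$ of \cite{psd} corresponds to $h\equiv\kappa$ and $z_0=\rho\log\lambda$. It satisfies (H1)--(H3).

For $r=1$ one has $\sigma=Ma/(a-1)$. For $r=2$ one has $\Eu'^2=2M(\kappa-|\Eu|)$, which gives
\begin{equation}\label{r2}
\sigma=\sqrt{\frac{Ma}{2(a-1)}}\quad(1<a\le2),\qquad \sigma=\sqrt{\frac{2M}{a}}\quad(a\ge2).
\end{equation}
By scaling, $\sigma$ is always proportional to $M^{1/r}$.
\end{examA}

\begin{remark}
For a regular equation on a compact interval, the size of the derivative bounds affects only the constant in the cost. In \eqref{main} it affects the exponent, which is unbounded in $M$ for every fixed $a$ and $r$.
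\end{remark}

No bound on the number of evaluations of $f$ is given in \cite{psd}, and we know of none elsewhere for this problem. Regular initial value problems have complexity $\eps^{-1/\nu}$ (see \cite{kac87,hm,daun}). Kacewicz treated boundary value problems by a perturbed Newton method \cite{kac02}, and scalar autonomous equations by bisection with inexact values \cite{kac05}. Sikorski \cite{sik} proved that bisection is optimal for locating a root when each exact value of the function has unit cost. That result does not cover algorithms which look inside the computation of $\varphi$, and \eqref{main} shows that these can sometimes do better. Moduli of the form $\omega$ are familiar for discounted costs (see, e.g., \cite{bcd,hp}), with the ratio of the Lipschitz constant to the discount rate in place of $\sigma$. Here that ratio is $\|\Eu'\|_\infty/\rho$, which is strictly larger than the correct value $\sigma$ when $r\ge2$.

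Section 2 gives the sharp modulus of continuity of $\varphi$ and the lower bounds. Section 3 shows that bisection attains the lower bound on $\F$. Section 4 contains the faster algorithm for $\F^\uparrow$.

We shall use three known results. The first is Kolmogorov's comparison theorem (see \cite{kol} or \cite[Section 3.3]{kor}).

\begin{theorem}\label{th:kol}
Let $r\ge2$, and let $g:\mathbb R\to\mathbb R$ satisfy $|g|\le\kappa$ and $|g^{(r)}|\le M$. If $g(z)=\Eu(y)$, then $|g'(z)|\le|\Eu'(y)|$.
\end{theorem}

The second concerns regular equations. Its deterministic part is classical (see \cite{kac87}). The randomized part is due to Heinrich and Milla \cite{hm} and, with function values only, to Daun \cite{daun}.

\begin{theorem}\label{th:ivp}
Let $g:[0,1]\times\mathbb R\to\mathbb R$ and its partial derivatives up to order $r$ be bounded by $K$, and let $z'=g(s,z)$, $z(0)=0$. From $Cn$ values of $g$ one can compute a function $y$ with $\|y-z\|_\infty\le Cn^{-r}$. A randomized algorithm with the same cost achieves $(\mathbb E\|y-z\|_\infty^2)^{1/2}\le Cn^{-r-1/2}$.
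\end{theorem}

The third is a case of the median elimination theorem of Even-Dar, Mannor and Mansour \cite{emm}.

\begin{theorem}\label{th:me}
Given $k$ coins with unknown probabilities of heads, $O(k)$ tosses suffice to select, with probability at least $0.9$, a coin whose probability of heads is within $1/2$ of the largest.
\end{theorem}

\section{Auxiliary lemmas and new lower bounds}

\subsection{Properties of the solutions}

Assumptions (H1) and (H2) are in force from now on. The substitution $t=\theta(\lambda)(1-e^{-s})$, $z=\log(\theta(\lambda)u)$ turns \eqref{ivp} into
\begin{equation}\label{z}
z'(s)=h(s,z(s),\lambda),\qquad s\ge0,
\end{equation}
with $z(0)=z_0(\lambda)$. For an integer $j\ge0$, let $Z_j(s;\xi,\lambda)$ be the solution of \eqref{z} equal to $\xi$ at $s=j$, and put
\[
\Phi_j(\xi,\lambda)=\int_j^\infty e^{Z_j(s;\xi,\lambda)-s}\,ds .
\]
Then $\varphi(\lambda)=\Phi_0(z_0(\lambda),\lambda)$. If $z,\bar z$ solve \eqref{z} and $q=\bar z-z$ satisfies $q(s_0)\ge0$, then
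\begin{equation}\label{gr}
e^{-K(s-s_0)}q(s_0)\le q(s)\le e^{K(s-s_0)}q(s_0)\qquad(s\ge s_0).
\end{equation}
In particular $\Phi_j$ is increasing in $\xi$. We call a value \emph{admissible at time $s$} if it is at most $K+\kappa s$. The initial value $z_0(\lambda)$ is admissible, and solutions remain admissible.

The first lemma identifies a variable in which the flow does not expand distances.

\begin{lemma}\label{l:contr}
If $z,\bar z$ solve \eqref{z} with the same $\lambda$, then $\big|e^{\sigma(\bar z(s)-s)}-e^{\sigma(z(s)-s)}\big|$ is nonincreasing in $s$.
\end{lemma}

\begin{proof}
Fix $s,\lambda$ and let $g=h(s,\cdot,\lambda)$. We claim that $g'\le\sigma(1-g)$ almost everywhere. For $r=1$ this follows from $\sigma=M/\rho$. For $r\ge2$, given $z$, choose $y$ with $\Eu(y)=g(z)$ and $\Eu'(y)\ge0$. Theorem \ref{th:kol} gives $g'(z)\le\Eu'(y)\le\sigma(1-g(z))$.

Hence $z\mapsto e^{\sigma z}(1-h(s,z,\lambda))$ is nondecreasing. Along a solution,
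\[
\frac{d}{ds}e^{\sigma(z-s)}=-\sigma e^{-\sigma s}\,e^{\sigma z}\big(1-h(s,z,\lambda)\big).
\]
So the larger of the two solutions gives the smaller derivative.
\end{proof}

\begin{lemma}\label{l:sens}
If $\xi,\bar\xi$ are admissible at time $j$ and $0\le\bar\xi-\xi\le1$, then
\[
\Phi_j(\bar\xi,\lambda)-\Phi_j(\xi,\lambda)\le C\,\omega\big(e^{-\sigma\rho j}(\bar\xi-\xi)\big).
\]
\end{lemma}

\begin{proof}
Let $d=e^{-\sigma\rho j}(\bar\xi-\xi)$, and let $v\le\bar v$ be the functions $e^{\sigma(z-s)}$ for the two solutions. By Lemma \ref{l:contr}, $\bar v-v\le \bar v(j)-v(j)\le Cd$. Therefore
\[
\bar v^{1/\sigma}-v^{1/\sigma}\le C\,\bar v^{1/\sigma}\min\{1,d/\bar v\}.
\]
Since $\bar v\le e^{\sigma K}$ and $\bar v'\le-\sigma\rho\,\bar v$, we may take $x=\bar v(s)$ as the variable of integration. This gives
\[
\int_j^\infty(\bar v^{1/\sigma}-v^{1/\sigma})\,ds\le C\int_0^{e^{\sigma K}}x^{1/\sigma-1}\min\{1,d/x\}\,dx\le C\omega(d).\qedhere
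\]
\end{proof}

Late errors thus matter less than early ones. Given $0<\delta<1$, put
\[
\beta=\tfrac12\rho\min\{1,\sigma\},\qquad \eta_j=\delta e^{\beta j},\qquad J=\min\{j:\eta_j\ge1\}.
\]

\begin{lemma}\label{l:step}
There are numbers $\eps_0,\dots,\eps_J>0$, independent of the data, with $\sum_j\eps_j\le C\omega(\delta)$ and the following properties. Let $\xi$ be admissible at time $j$. If $j=J$, then $\Phi_J(\xi,\lambda)\le\eps_J$. If $j<J$, and $y$ is a measurable function on $[j,j+1]$ with admissible values and $|y-Z_j(\cdot\,;\xi,\lambda)|\le\eta_j$, then
\[
\Big|\Phi_j(\xi,\lambda)-\int_j^{j+1}e^{y(s)-s}\,ds-\Phi_{j+1}(y(j+1),\lambda)\Big|\le\eps_j .
\]
\end{lemma}

\begin{proof}
We have $\Phi_J\le Ce^{-\rho J}\le C\delta e^{-\beta J}$. For $j<J$, Lemma \ref{l:sens} bounds the left side by
\[
Ce^{-\rho j}\eta_j+C\omega(e^{-\sigma\rho j}\eta_j)\le C\omega(\delta e^{-\beta j}).
\]
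Take $\eps_j=C\omega(\delta e^{-\beta j})$. The bound on the sum follows from $\omega(x\delta)\le 2x^{\min\{1/2,1/\sigma\}}\omega(\delta)$ for $0<x\le1$.
\end{proof}

\subsection{The modulus of continuity of $\varphi$}

The preceding estimates are attained when $h$ is a traveling Euler spline. Let $g$ be the translate of $\Eu$ for which $0$ is a maximum point of $g'/(1-g)$ if $r\ge2$, and a maximum point of $g$ if $r=1$. In both cases,
\begin{equation}\label{taylor}
g(0)-g(-y)\ge\mu y-Cy^2\quad(y\ge0),\qquad\text{where }\mu=\sigma(1-g(0)).
\end{equation}
Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<d\le1$ put $S=3+\mu^{-1}\log(1/d)$, $\chi_1(s)=\chi(s-1)-\chi(s-S)$ and
\[
h_d(s,z)=\chi_1(s)\,g(z-\zeta(s))+\kappa\chi(s-S),\qquad
\zeta(s)=\int_0^s\big(g(0)\chi_1(x)+\kappa\chi(x-S)\big)\,dx .
\]
Then $h_d$ satisfies (H1), vanishes for $s\le1$, and equals $\kappa$ for $s\ge S+1$. Its derivatives up to order $r$ are bounded by a number $K_0=K_0(a,r,M)\ge1$ independent of $d$. This is the constant $K_0$ in our theorems. Let $\Psi_d(\xi)$ denote $\Phi_1(\xi,\lambda)$ for $h=h_d$.

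\begin{lemma}\label{l:wave}
There is $c_1=c_1(a,r,M)>0$ such that $\Psi_d(0)-\Psi_d(-d)\ge c_1\omega(d)$ for $0<d\le1$.
\end{lemma}

\begin{proof}
The solution equal to $0$ at $s=1$ is $\zeta$. Write the solution equal to $-d$ at $s=1$ as $\zeta-y$. Then $y>0$, and $y(2)\ge cd$ by \eqref{gr}. On $[2,S]$ we have $y'=g(0)-g(-y)$, so \eqref{taylor} gives $(1/y)'\le-\mu/y+C$. Thus
\[
1/y(s)\le C\big(d^{-1}e^{-\mu(s-2)}+1\big).
\]
Since $de^{\mu(s-2)}\le e^\mu$ on $[2,S]$, it follows that $1-e^{-y(s)}\ge cde^{\mu(s-2)}$ there. On the same interval $e^{\zeta(s)-s}\ge ce^{-\mu(s-2)/\sigma}$. Consequently
\[
\Psi_d(0)-\Psi_d(-d)\ge\int_2^Se^{\zeta-s}(1-e^{-y})\,ds\ge cd\int_0^{1+\mu^{-1}\log(1/d)}e^{\mu(1-1/\sigma)x}\,dx\ge c_1\omega(d).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:mod}
Under \emph{(H1)} and \emph{(H2)},
\[
|\varphi(\lambda)-\varphi(\lambda')|\le C\omega(|\lambda-\lambda'|)\qquad(\lambda,\lambda'\in[1,2]).
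\]
If $K\ge K_0$, then for every $d\in(0,1]$ there are data satisfying \emph{(H1)--(H3)} with $\varphi(2)-\varphi(2-d)\ge c_1\omega(d)$.
\end{theorem}

\begin{proof}
Let $y=Z_0(\cdot\,;z_0(\lambda'),\lambda')$, $\xi_0=z_0(\lambda)$, and $\xi_j=y(j)$ for $j\ge1$. By Gr\"onwall's inequality, $|y-Z_j(\cdot\,;\xi_j,\lambda)|\le \delta:=C|\lambda-\lambda'|$ on $[j,j+1]$. Since $\varphi\le C$, we may assume $0<\delta<1$. Summing the estimates of Lemma \ref{l:step} proves the first claim. For the second, take $h=h_d$ and $z_0(\lambda)=\lambda-2$, and apply Lemma \ref{l:wave}.
\end{proof}

\subsection{The lower bounds}

We hide a search problem in the interval $0\le s\le1$ and let $h_d$ amplify it. Let $n\ge64$ be a power of $4$ and let $N\in\{2,n\}$. Put $m=n/2$ in the deterministic setting and $m=\sqrt n$ in the randomized one. Consider matrices $(x_{ik})$, $1\le i\le n$, $0\le k\le N$, with entries $\pm1$ and with $x_{i0}=-1$, $x_{iN}=1$. Such a matrix \emph{switches at} $k^*\in\{1,\dots,N\}$ if its columns $k<k^*$ have sums at most $-m$ and its other columns have sums at least $m$.

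The next lemma rests on the relation between gap majorities and noisy bits, which was studied in general by Ben-David and Blais \cite{bb}. We give a direct proof.

\begin{lemma}\label{l:matrix}
In either setting, an algorithm that finds $k^*$ for every switching matrix must read at least $cn\log N$ entries in the worst case.
\end{lemma}

\begin{proof}
We may assume that no entry is read twice and that columns $0$ and $N$ are not read.

\emph{Deterministic setting.} An adversary keeps indices $k_-<k_+$, initially $0$ and $N$. It answers $-1$ in columns $k\le k_-$ and $+1$ in all others. When $n/4$ entries of a column $k\in(k_-,k_+)$ have been read, it replaces $k_-$ or $k_+$ by $k$, keeping $k_+-k_-$ as large as possible. After fewer than $(n/4)\log_2N$ reads there have been at most $\log_2N-1$ replacements, so $k_+-k_-\ge2$.

Take any $k^*\in(k_-,k_+]$. Fill the unread entries with $-1$ in columns $k<k^*$ and with $+1$ elsewhere. Each column $k<k^*$ then has at most $n/4$ entries $+1$, and the other columns have no entry $-1$. So at least two values of $k^*$ are consistent with the answers.

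\emph{Randomized setting.} Choose $k^*$ uniformly. Given $k^*$, choose the columns $0<k<N$ independently and uniformly among the vectors with sum $-m$ if $k<k^*$, and with sum $m$ otherwise. By averaging, it suffices to consider a deterministic algorithm with at most $q$ reads that succeeds with probability at least $2/3$. Whenever it has read $n/8$ entries of a column, we also tell it the sign of the sum of that column.

We bound the mutual information between $k^*$ and the answers by the chain rule. At most $8q/n$ signs are told, and each contributes at most $\log2$. An entry of a column whose sign has been told contributes nothing. Consider a read in a column where $l<n/8$ entries, with sum $b$, are already known. Given the past and $k^*$, the answer is $+1$ with probability
\[
p_\pm=\frac12+\frac{\pm m-b}{2(n-l)}\in\Big[\frac14,\frac34\Big],
\]
according to the sign of the column. Its contribution is at most the relative entropy of these two Bernoulli laws, which is at most $(p_+-p_-)^2/(p_+(1-p_+))\le C/n$. The total information is therefore at most $Cq/n$. By Fano's inequality it is at least
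\[
\frac23\log\frac{2N}{3}+\frac13\log\frac{N}{3(N-1)}\ge c\log N.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:lower}
Let $K\ge K_0$. In both settings, for all sufficiently small $\eps$,
\[
\comp(\eps,\F)\ge c\,\delta_\eps^{-1/\nu}\log\frac1\eps,\qquad
\comp(\eps,\F^\uparrow)\ge c\,\delta_\eps^{-1/\nu}.
\]
\end{theorem}

\begin{proof}
We encode a switching matrix by bump functions, in the manner of Bakhvalov \cite{bak}. Fix a smooth probability density $\phi$ supported in $(0,1)$, and put $\phi_l(s)=2n\phi(2ns-l+1)$ for $1\le l\le2n$. For $i\le n$, the density $\phi_i$ is supported in $(0,1/2)$ and $\phi_{n+i}$ in $(1/2,1)$. Hence some convex combination $\psi_i$ of the two satisfies
\begin{equation}\label{moments}
\int_0^1\psi_i(s)\,ds=1,\qquad\int_0^1\psi_i(s)e^{-s}\,ds=e^{-1/2}.
\end{equation}
The functions $\psi_i$ have disjoint supports. Put $\lambda_k=1+k/N$ and
\[
x_i(\lambda)=x_{i,k-1}+(x_{ik}-x_{i,k-1})\,\chi\big(N(\lambda-\lambda_{k-1})\big)\quad\text{on }[\lambda_{k-1},\lambda_k].
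\]
Define $z_0=0$, $d=c_2mn^{-r-1}$ and
\begin{equation}\label{hard}
h(s,z,\lambda)=c_2n^{-r-1}\sum_{i=1}^n\psi_i(s)x_i(\lambda)+h_d(s,z).
\end{equation}
Since $N\le n$, a small constant $c_2\le1$ makes the first term and all its derivatives up to order $r$ at most $\kappa$ in absolute value. This term does not depend on $z$, and it vanishes for $s\ge1$, while $h_d$ vanishes for $s\le1$. So (H1) and (H2) hold. If $N=2$, the rows of the matrix are nondecreasing, and (H3) holds too. Any value of $h$ is determined by at most two entries of the matrix.

Let $z$ be the solution for the parameter $\lambda$. Then $|z|\le n^{-r}$ on $[0,1]$ and $z(1)=c_2n^{-r-1}\sum_ix_i(\lambda)$. By \eqref{moments},
\[
\int_0^1e^{-s}z(s)\,ds=\int_0^1z'(s)(e^{-s}-e^{-1})\,ds=(e^{-1/2}-e^{-1})\,z(1).
\]
As $0\le e^z-1-z\le z^2$ for $|z|\le1$, we obtain
\[
\varphi(\lambda)=1-e^{-1}+(e^{-1/2}-e^{-1})\,z(1)+\Psi_d(z(1))+R,\qquad0\le R\le n^{-2r}.
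\]
Put $P=1-e^{-1}+\Psi_d(0)$. For $\lambda\ge\lambda_{k^*}$ we have $z(1)\ge d$, so $\varphi(\lambda)\ge P$. For $\lambda\le\lambda_{k^*-1}$ we have $z(1)\le-d$. Since $n^{-2r}=o(d)$, Lemma \ref{l:wave} then gives $\varphi(\lambda)\le P-c_1\omega(d)$ for large $n$.

Take $p=P-c_1\omega(d)/2$, which does not depend on the matrix. Let $n$ be the largest power of $4$ for which $c_1\omega(d)>2\eps$. Since $d\asymp n^{-\nu}$, we have $n\asymp\delta_\eps^{-1/\nu}$. Now $\varphi(1)<p<\varphi(2)$, and every $\eps$-control lies in $(\lambda_{k^*-1},\lambda_{k^*})$, so it determines $k^*$. Lemma \ref{l:matrix}, with $N=n$ and with $N=2$, gives the two bounds.
\end{proof}

\begin{remark}
In \cite{psd}, $f$ is required to tend to $\pm\infty$ at the singular point for almost all $x$. Near that point, the examples \eqref{hard} coincide with $x/(a(\theta(\lambda)-t))$. Thus \eqref{main} is unchanged if this requirement is added.
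\end{remark}

\section{Approximate solving of the control problem at optimal cost}

Given a small $\eps$, fix $\delta=c\,\delta_\eps$ with $c$ so small that the numbers of Lemma \ref{l:step} satisfy
\begin{equation}\label{budget}
\eps_0+\dots+\eps_J\le\eps/8 .
\end{equation}
In the randomized setting, saying that an approximation is computed \emph{at cost $n$} will mean the following. For every $\gamma\in(0,1/2]$, at most $Cn\log(1/\gamma)$ evaluations give the stated accuracy with probability at least $1-\gamma$.

Our hypotheses are invariant under translations in $s$ and $z$. So, by Theorem \ref{th:ivp}, for $0<\eta\le1$,
\begin{equation}\label{unit}
Z_j(\cdot\,;\xi,\lambda)\ \text{can be approximated within $\eta$ on $[j,j+1]$ at cost }C\eta^{-1/\nu}.
\end{equation}
In the randomized setting one takes the pointwise median of independent runs. If $\xi$ is admissible, we always replace the approximation $y(s)$ by $\min\{y(s),K+\kappa s\}$, which does not increase the error.

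Bisection uses only the case $j=d=0$ of the next lemma. The general case is needed in Section 4.

\begin{lemma}\label{l:solve}
There is a constant $\tau\in(0,1)$ with the following property. Given $j<J$, an admissible $\xi$, $\lambda\in[1,2]$ and $d\in[0,1]$, one can compute a number $T$ with
\[
\Phi_j(\xi-d,\lambda)-\frac\eps8\le T\le\Phi_j(\xi+d,\lambda)+\frac\eps8
\]
at cost $C\eta_j^{-1/\nu}(1+d/\eta_j)^{-\tau/\nu}$.
\end{lemma}

\begin{proof}
Put $Q=2e^K$, $d_i=dQ^{j-i}$ and $\xi_j=\xi$. For $i=j,\dots,J-1$, compute $y_i$ within $\max\{\eta_i,d_{i+1}\}$ of $Z_i(\cdot\,;\xi_i,\lambda)$ on $[i,i+1]$, and set
\[
\xi_{i+1}=y_i(i+1),\qquad I_i=\int_i^{i+1}e^{y_i(s)-s}\,ds.
\]
Let $T=\sum_iI_i$, and let $l\in[j,J]$ be the first index with $\eta_l\ge d_{l+1}$. For $j\le i<l$, \eqref{gr} gives
\[
Z_i(s;\xi_i+d_i,\lambda)\ge Z_i(s;\xi_i,\lambda)+2d_{i+1}\ge y_i(s)+d_{i+1}\quad\text{on }[i,i+1].
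\]
Hence $\Phi_i(\xi_i+d_i,\lambda)\ge I_i+\Phi_{i+1}(\xi_{i+1}+d_{i+1},\lambda)$, and
\[
\Phi_j(\xi+d,\lambda)\ge\sum_{j\le i<l}I_i+\Phi_l(\xi_l,\lambda)\ge T-\frac\eps8 .
\]
The last step uses Lemma \ref{l:step} for $i\ge l$, together with \eqref{budget}. The other inequality is symmetric.

The cost is at most $C\sum_{i\ge j}\max\{\eta_i,d_{i+1}\}^{-1/\nu}$, which is at most $C\eta_j^{-1/\nu}$. Choose $\tau$ so that $Q_1=e^{\beta(1-\tau)}Q^{-\tau}>1$. Then
\[
\max\{\eta_i,d_{i+1}\}\ge\eta_i^{1-\tau}d_{i+1}^\tau\ge c\,\eta_j(d/\eta_j)^\tau Q_1^{i-j},
\]
which gives the stated bound when $d\ge\eta_j$. In the randomized setting we allow step $i$ to fail with probability $\gamma2^{j-i-1}$. The geometric series absorb the resulting factors $i-j+1$.
\end{proof}

Let $T(\lambda)$ be the estimate given by Lemma \ref{l:solve} for $j=d=0$ and $\xi=z_0(\lambda)$, with $\gamma=0.01$. It uses $C\delta_\eps^{-1/\nu}$ evaluations and is within $\eps/8$ of $\varphi(\lambda)$. By Theorem \ref{th:mod}, there is a positive integer $L\le C\log(1/\eps)$ such that $\varphi$ varies by at most $\eps/2$ on intervals of length $2^{-L}$. The backtracking below is the device of Feige, Raghavan, Peleg and Upfal \cite{frpu}.

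\begin{algorithm}[Inexact bisection]\phantom{ }

\noindent\textit{Step 0:} set $[\lo,\up]:=[1,2]$.

\noindent\textit{Bisection step:} let $\lambda$ be the midpoint. If $T(\lambda)\le p$, set $\lo:=\lambda$; otherwise set $\up:=\lambda$.

\noindent\textit{Deterministic version:} make $L$ bisection steps and return $\lo$.

\noindent\textit{Randomized version:} make $2L$ moves, each with fresh estimates.
\begin{itemize}
\item If $[\lo,\up]=[1,2]$ or $T(\lo)\le p<T(\up)$, make a bisection step.
\item Otherwise go back to the dyadic parent of $[\lo,\up]$.
\end{itemize}
The endpoints and midpoints of all visited intervals are the \emph{candidates}. Return the candidate selected by Theorem \ref{th:me}, where the coin of $\lambda$ shows heads if a fresh estimate satisfies $|T(\lambda)-p|\le3\eps/4$.
\end{algorithm}

\begin{theorem}\label{th:bis}
On $\F$, inexact bisection finds an $\eps$-control with at most $C\delta_\eps^{-1/\nu}\log(1/\eps)$ evaluations (with probability at least $2/3$ in the randomized version). If $K\ge K_0$, this order is optimal.
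\end{theorem}

\begin{proof}
Both versions use $O(L)$ estimates. The deterministic one preserves $\varphi(\lo)\le p+\eps/8$ and $\varphi(\up)\ge p-\eps/8$, so its output is an $\eps$-control.

In the randomized version, call a move \emph{faulty} if one of its estimates errs by more than $\eps/8$. The expected number of faulty moves is at most $0.06L$. So with probability at least $0.88$ there are at most $L/2$ of them. We show that in this event some candidate is an $\eps/2$-control.

Suppose that none is. Call a dyadic interval \emph{good} if $\varphi(\lo)<p<\varphi(\up)$. Consider the intervals on the path in the dyadic tree from $[1,2]$ to the current one, with $[1,2]$ excluded. Define the score as the number of good ones minus the number of the others. A move that is not faulty goes from a good interval to a good half, or from an interval that is not good to its parent. In both cases it raises the score by $1$. A faulty move lowers the score by at most $1$. The final score is therefore at least $L$, so a good interval of length at most $2^{-L}$ has been visited. Its endpoints are $\eps/2$-controls, a contradiction.

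The coin of an $\eps/2$-control shows heads with probability at least $0.99$. For a point that is not an $\eps$-control, this probability is at most $0.01$. The algorithm thus succeeds with probability at least $0.78$. Optimality follows from Theorem \ref{th:lower}.
\end{proof}

\begin{examB}
Take $a=3$, as in the numerical experiment of \cite{psd}, with $r=2$ and $K\ge K_0$. By \eqref{r2}, $\sigma=\sqrt{2M/3}$. In the deterministic setting,
\[
\comp(\eps,\F)\asymp
\begin{cases}
\eps^{-1/2}\log(1/\eps),&M<3/2,\\
\eps^{-1/2}\log^{3/2}(1/\eps),&M=3/2,\\
\eps^{-\sqrt{M/6}}\log(1/\eps),&M>3/2.
\end{cases}
\]
\end{examB}

\section{Improvement for monotone equations}

We now assume (H3). Then the left inequality in \eqref{gr} also holds when $\bar z$ has a larger parameter than $z$. We first observe that ordinary bisection gains nothing from this.

\begin{remark}\label{r:bis}
Let $K\ge K_0$. Consider a deterministic method that starts from $[1,2]$, evaluates $f$ only with $\lambda$ at the midpoint of its current interval, passes to one of the halves, and in the end returns a point of its current interval. If it is correct on $\F^\uparrow$, its cost is at least $c\,\delta_\eps^{-1/r}\log(1/\eps)$.

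To see this, run it on \eqref{hard} with $N=n$ and $x_{ik}=1$ for all $k\ge1$. It must return a point of $(\lambda_0,\lambda_1)$. Suppose that it makes fewer than $n/4$ evaluations at $\lambda_k$ for some $k\in\{n/2,n/4,\dots,1\}$. Change to $-1$ all columns before $k$, and all entries of column $k$ not used in those evaluations. The rows remain nondecreasing, and the matrix now switches at $k+1$. The method receives the same answers until it stops or leaves $\lambda_k$. So it returns a point not exceeding $\lambda_k$, which is wrong. Hence it makes at least $(n/4)\log_2n$ evaluations.
\end{remark}

To do better, we evaluate $h$ with different parameters at different times. The tool is the multiplicative weights method of Okoroafor, Gupta, Kleinberg and Goh \cite{ogkg} for averages of monotone functions. We need a version for functions with unequal ranges.

\begin{lemma}\label{l:mw}
Let $g_1,\dots,g_n$ be nondecreasing on $\{1,\dots,N\}$, $N\ge3$. Put $\Delta_i=g_i(N)-g_i(1)$ and $\Delta=\sum_i\Delta_i$. For $0<\vartheta<1$, the function $\sum_ig_i$ can be approximated uniformly within $4\vartheta\Delta$, deterministically, from $C_\vartheta(n+\log^2N)$ values $g_i(k)$.
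\end{lemma}

\begin{proof}
Read all endpoint values. We may assume $\Delta>0$. Put $b=\log N/(\vartheta\Delta)$. At most $\vartheta^{-1}\log N$ indices have $b\Delta_i>1$. For each of them, $\lceil1/\vartheta\rceil$ binary searches determine $g_i$ within $\vartheta\Delta_i$.

Treat the other functions in turn. Let $U(k)$ be the uncertainty accumulated at $k$, initially $0$, and let $W=\sum_ke^{bU(k)}$. Give $k$ the mass $\pi(k)=e^{bU(k)}/W$. Read $g_i$ at $1$, at $N$, and at the quantiles of $\pi$ of levels $\vartheta,2\vartheta,\dots$. The points strictly between two consecutive points read have total mass at most $\vartheta$. At such a point $k$, let $U_i(k)$ be the increment of $g_i$ between those two points, and let $U_i=0$ at the points read. Then $g_i(k)$ is known within $U_i(k)$, and
\[
\sum_k\pi(k)U_i(k)\le\vartheta\Delta_i,\qquad 0\le bU_i\le1 .
\]
Since $e^x\le1+2x$ on $[0,1]$, adding $U_i$ to $U$ multiplies $W$ by at most $1+2b\vartheta\Delta_i$. At the end $W\le Ne^{2b\vartheta\Delta}=N^3$, so $\max U\le3\vartheta\Delta$.
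\end{proof}

In the next two lemmas, $B=[\lo,\up]\subset[1,2]$ and $\xi:B\to\mathbb R$ is a known nondecreasing $K$-Lipschitz function. We put
\[
X(\lambda)=Z_j(j+1;\xi(\lambda),\lambda),
\]
and we let $0<D\le D_0:=2K+2$. The function $X$ is nondecreasing and $C$-Lipschitz. The following lemma says that, once its range is small, the whole function costs no more than a single value, up to a constant.

\begin{lemma}\label{l:block}
If $X(\up)-X(\lo)\le D$, then a continuous function $\tilde X$ with $|\tilde X-X|\le D/100$ on $B$ can be computed at cost $CD^{-1/\nu}$.
\end{lemma}

\begin{proof}
By translation we may take $j=0$. It suffices to approximate $X$ within $D/200$ on a uniform grid of $N\le C/D$ points of $B$ that contains the endpoints, and then to interpolate linearly. Let $z=Z_0(\cdot\,;\xi(\lo),\lo)$ and $q_\lambda=Z_0(\cdot\,;\xi(\lambda),\lambda)-z$. By (H3), $q_\lambda\ge0$ and $q_\lambda'\ge-Kq_\lambda$. Also $q_\lambda(1)\le D$. Therefore
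\begin{equation}\label{tube}
0\le q_\lambda\le e^KD\ \text{ on }[0,1],\qquad\int_0^1|q_\lambda'|\le\int_0^1(q_\lambda'+2Kq_\lambda)\le CD .
\end{equation}

\emph{Step 1: integrals with a frozen deviation.} For an interval $I\subset[0,1]$ and $y\in[0,e^KD]$, put
\[
F(s,\lambda)=h(s,z(s)+y,\lambda)-h(s,z(s),\lo),\qquad G_{I,y}(\lambda)=\int_IF(s,\lambda)\,ds .
\]
Let $0<\vartheta\le1/D_0$. We show that $G_{I,y}$ can be approximated on the grid within $C\vartheta D$ at cost $C_\vartheta D^{-1/\nu}$.

By (H3), $|F(s,\lambda)|\le V(s):=h(s,z(s),\up)-h(s,z(s),\lo)+Ke^KD$. We have $V\le|q_{\up}'|+CD$, so $\int_0^1V\le CD$ by \eqref{tube}. The derivatives of $F$ and $V$ in $s$, up to order $r$, are bounded by $C$. On an interval of length $\ell=(D/D_0)^{1/(r+1)}$, the function $V$ is within $C\ell^r$ of a polynomial of degree less than $r$. Equivalence of norms on such polynomials gives
\begin{equation}\label{sup}
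\sup V\le C(D/\ell+\ell^r)\le CD^{r/(r+1)}.
\end{equation}
Use \eqref{unit} to compute $\tilde z$ within $\vartheta D$ of $z$, and define $\tilde F$ with $\tilde z$ in place of $z$. Then $|\tilde F-F|\le2K\vartheta D$, the function $\tilde F$ is nondecreasing in $\lambda$, and each of its values takes two evaluations of $h$.

Next we choose $n$ nodes $s_i$ and weights $w_i\ge0$ such that
\begin{equation}\label{quad}
\Big|\sum_{i=1}^nw_i\tilde F(s_i,\lambda)-G_{I,y}(\lambda)\Big|\le C\vartheta D\quad\text{at every grid point }\lambda.
\end{equation}
In the deterministic setting, a composite Gauss rule on $I$ with $n\le C_\vartheta D^{-1/r}$ does this. In the randomized setting, take $s_i$ independent and uniform on $[0,1]$, and $w_i=\mathbf 1_I(s_i)/n$. By \eqref{sup}, the variables $\mathbf 1_I(s_i)\tilde F(s_i,\lambda)$ are bounded by $CD^{r/(r+1)}$ and have variance at most $CD^{1+r/(r+1)}$. By Bernstein's inequality, \eqref{quad} fails with probability at most $2N\exp(-c\vartheta^2nD^{1/(r+1)})$. Since $\nu<r+1$, this is at most $\gamma$ for some $n\le C_\vartheta D^{-1/\nu}\log(1/\gamma)$.

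The nondecreasing functions $g_i=w_i\tilde F(s_i,\cdot)$ have total increment $\Delta\le CD$, by \eqref{quad} and $|G_{I,y}|\le CD$. Since $\log^2N\le CD^{-1/\nu}$, Lemma \ref{l:mw} gives the required approximation $\tilde G_{I,y}$.

\emph{Step 2: the nonlinear equation.} Divide $[0,1]$ into $k$ equal intervals $I_0,\dots,I_{k-1}$, and take $\vartheta=k^{-2}$. Let $Y$ be a grid in $[0,e^KD]$ that contains the endpoints, has mesh at most $D/k$, and has at most $Ck$ points. Compute $\tilde G_{I_l,y}$ for all $l$ and all $y\in Y$. For each grid point $\lambda$ define, without further evaluations,
\[
\tilde q_0=\xi(\lambda)-\xi(\lo),\qquad\tilde q_{l+1}=\tilde q_l+\tilde G_{I_l,y_l}(\lambda),
\]
where $y_l$ is a point of $Y$ nearest to $\tilde q_l$. The errors $R_l=|\tilde q_l-q_\lambda(l/k)|$ satisfy $R_0=0$ and
\[
R_{l+1}\le R_l+\frac Kk\Big(R_l+\frac Dk+\int_{I_l}|q_\lambda'|\Big)+\frac{CD}{k^2}.
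\]
By \eqref{tube}, $R_k\le CD/k$. For a sufficiently large constant $k$, the number $\tilde z(1)+\tilde q_k$ is thus within $D/200$ of $X(\lambda)$. Step 1 has been used a bounded number of times.
\end{proof}

\begin{lemma}\label{l:sep}
Let $d=e^{-2K-4}D/20$. If $\lambda,\lambda'\in B$ and $X(\lambda')-X(\lambda)\ge D/5$, then
\[
\Phi_j(\xi(\lambda)+d,\lambda)\le\Phi_j(\xi(\lambda')-d,\lambda').
\]
\end{lemma}

\begin{proof}
Necessarily $\lambda<\lambda'$. Let $z$ and $\bar z$ be the solutions defining the left and the right side. By \eqref{gr} and (H3), $\bar z-z\ge-2e^Kd$ on $[j,j+1]$, and $\bar z-z\ge D/5-2e^Kd\ge D/10$ at $j+1$. Hence $\bar z-z\ge e^{-K}D/10$ on $[j+1,j+2]$, and $\bar z\ge z$ afterwards. The function $w=e^{z-s}$ satisfies $e^{-4}w(j)\le w\le w(j)$ on $[j,j+2]$. By convexity of the exponential, the right side minus the left side is at least
\[
\int_j^{j+2}w\,(\bar z-z)\,ds\ge w(j)\big(-2e^Kd+e^{-K-4}D/10\big)=0.\qedhere
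\]
\end{proof}

The algorithm shrinks $B$ until all its parameters give nearly the same trajectory on $[0,1]$. It then stores that trajectory and passes to $[1,2]$, and so on.

\begin{algorithm}[Bisection of the states]\phantom{ }

\noindent\textit{Initialization:} $B=[\lo,\up]:=[1,2]$, $\xi:=z_0$, $A:=0$.

\noindent\textit{Phase $j$} $(0\le j<J)$: set $D:=D_0$. While $D>e^{-K}\eta_j/2$, make the following round.
\begin{itemize}
\item Compute $\tilde X$ by Lemma \ref{l:block}.
\item If $\tilde X(\up)-\tilde X(\lo)>0.8D$, let $\bar x$ be the mean of these two values. Choose $\lambda^-,\lambda^0,\lambda^+\in B$ at which $\tilde X$ equals $\bar x-D/4$, $\bar x$, $\bar x+D/4$. Compute $T$ by Lemma \ref{l:solve} for $j$, $\xi(\lambda^0)$, $\lambda^0$ and $d=e^{-2K-4}D/20$. If $A+T\le p$, set $\lo:=\lambda^-$; otherwise set $\up:=\lambda^+$.
\item In every case set $D:=0.9D$.
\end{itemize}
To close the phase, compute $y$ within $\eta_j/2$ of $Z_j(\cdot\,;\xi(\lo),\lo)$ on $[j,j+1]$ by \eqref{unit}. Add $\int_j^{j+1}e^{y(s)-s}ds$ to $A$, and replace $\xi$ by the constant $y(j+1)$.

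\noindent\textit{Output:} $\lo$.
\end{algorithm}

\begin{theorem}\label{th:mon}
On $\F^\uparrow$, bisection of the states finds an $\eps$-control with at most $C\delta_\eps^{-1/\nu}$ evaluations (with probability at least $2/3$ in the randomized setting). If $K\ge K_0$, this order is optimal.
\end{theorem}

\begin{proof}
Assume first that every computation has its stated accuracy. The values of $\xi$ are admissible by construction. We claim that the following hold between the rounds of phase $j$:
\begin{itemize}
\item[(i)] $\varphi(\lo)\le p+\eps/4$ and $\varphi(\up)\ge p-\eps/4$;
\item[(ii)] $|\varphi(\lambda)-A-\Phi_j(\xi(\lambda),\lambda)|\le\sum_{i<j}\eps_i$ for all $\lambda\in B$;
\item[(iii)] $X(\up)-X(\lo)\le D$.
\end{itemize}
Statements (i) and (ii) hold initially, and (iii) holds at the start of every phase by the choice of $D_0$.

A round can only shrink $B$, so it preserves (ii). If $B$ is kept, the range of $X$ has length at most $0.82D$. If $B$ is cut, the new range has length at most $0.51D+0.25D+0.02D$. So (iii) is preserved.

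Both $X(\lambda^0)-X(\lambda^-)$ and $X(\lambda^+)-X(\lambda^0)$ exceed $D/5$. If $A+T\le p$, then (ii), \eqref{budget}, Lemma \ref{l:sep} and Lemma \ref{l:solve} give
\[
\varphi(\lambda^-)\le A+\Phi_j(\xi(\lambda^-),\lambda^-)+\frac\eps8
\le A+\Phi_j(\xi(\lambda^0)-d,\lambda^0)+\frac\eps8\le A+T+\frac\eps4\le p+\frac\eps4 .
\]
If $A+T>p$, the symmetric argument gives $\varphi(\lambda^+)\ge p-\eps/4$. This proves (i).

At the end of the phase, \eqref{tube} shows that all solutions $Z_j(\cdot\,;\xi(\lambda),\lambda)$, $\lambda\in B$, are within $e^KD\le\eta_j/2$ of the one for $\lo$ on $[j,j+1]$. They are therefore within $\eta_j$ of $y$, and Lemma \ref{l:step} gives (ii) for $j+1$. After the last phase, $|\varphi-A|\le\eps/8$ on $B$. Together with (i), this yields $|\varphi(\lo)-p|\le\eps/2$.

It remains to count the evaluations. The values of $D$ in phase $j$ are known in advance. Number its rounds $k=1,2,\dots$ backwards from the last, and give the closing computation the number $k=0$. In round $k$ we have $D\ge c\,\eta_j(10/9)^k$. In the randomized setting, allow each of the at most two computations numbered $(j,k)$ to fail with probability $2^{-j-k-5}$. The total probability of failure is then at most $1/4$, and the bounds on the number of evaluations hold whether or not a failure occurs. By Lemmas \ref{l:solve} and \ref{l:block}, this number is at most
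\[
C\sum_{j,k\ge0}(j+k+1)\,\eta_j^{-1/\nu}\,0.9^{k\tau/\nu}
=C\delta^{-1/\nu}\sum_{j,k\ge0}(j+k+1)\,e^{-\beta j/\nu}\,0.9^{k\tau/\nu}\le C\delta_\eps^{-1/\nu}.
\]
Optimality follows from Theorem \ref{th:lower}.
\end{proof}

\section{Conclusions}

Under (H1), (H2) with $K\ge K_0$, the cost of the control problem of \cite{psd} is now known up to constant factors. There are three findings: (a) the singularity raises the order of the cost exactly when $\sigma\ge1$, and traveling Euler splines give the worst cases; (b) in general, no algorithm improves on the order of inexact bisection, in either setting; (c) monotonicity in the control saves exactly one logarithmic factor, which ordinary deterministic bisection cannot achieve.

The lower bounds carry over to every larger class of equations. The upper bounds count only evaluations of $f$, and they are proved for positive solutions with $C_\lambda=0$. Matching bounds for solutions that change sign, and for the fractional equations suggested in \cite{psd}, are not addressed here.

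\end{document}
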